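# A Staircase Law for the Ancillas of Quantum Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum autoencoder (QAE) compresses an unknown $n$-qubit state into $k$ qubits and then reconstructs it. Cha, Park and Lee proved that $k$ encoder ancillas are sufficient, and in the worst case necessary, to attain the optimal average fidelity exactly. We ask what each of these ancillas is worth. For $n\ge 4k$, the answer is a staircase.

Suppose the encoder has $\alpha k$ ancillas, with $0<\alpha<1$ and $1/\alpha$ not an integer, and the decoder is unrestricted. As $k\to\infty$, the fraction of the optimal fidelity that can be guaranteed tends to exactly $1/T$, where $T=\lceil 1/\alpha\rceil$. The worst additive loss tends to exactly $(1-1/T)/4$. Thus removing one percent of the ancillas can halve the fidelity, while removing forty-nine percent costs no more in the worst case.

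We also determine the guarantee of every architecture up to universal constants. With $a\le k$ encoder ancillas and $b\le k$ discarded decoder qubits, it is of order $\min\{(a+1)/(k+1),\,2^{a+b-k}\}$. The compression schemes come from the noncommutative little Grothendieck inequality, and the hard sources from quantum-proof randomness extractors.

## 1 Introduction

Clean qubits are among the scarcest resources of a quantum processor. Quantum autoencoders were introduced to save them, by moving the relevant part of a state into a small latent register [Romero et al., 2017]. The encoding circuit may need clean qubits of its own, however, and these offset the saving.

Cha et al. [2026] determined this overhead for blind single-copy compression under average infidelity. For a $k$-qubit bottleneck, $k$ encoder ancillas and $n$ decoder ancillas always reach the optimum over all channels. For some sources, no encoder with fewer ancillas does.

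That theorem concerns exact optimality and gives no dimension-independent penalty for falling short. It is consistent with a loss that halves with each added ancilla, in which case a handful would be enough in practice. This suggests a quantitative question: **how much of the optimal fidelity can be guaranteed with only $a$ of the $k$ encoder ancillas?**

We show that the guarantee is asymptotically a step function of $a$, with jumps at $k,\ k/2,\ k/3,\dots$, and we compute the height of every step.

The steps arise because different latent directions can absorb very different amounts of the input space. The encoder must discard correspondingly different amounts of information, and the relevant amounts range over $k$ bits. With $a$ ancillas, it can keep latent directions coherent when these amounts differ by less than about $a$ bits. It therefore cuts the latent space into $\lceil k/a\rceil$ mutually incoherent bands. We construct sources on which no encoder and decoder can do better.

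## 2 Preliminaries and prior work

Let $n>k\ge1$, $d=2^n$ and $m=2^k$. Logarithms are in base two. A source $\mu$ is a distribution of unit vectors in $\mathbb C^d$. An encoder $\mathcal E:L(\mathbb C^d)\to L(\mathbb C^m)$ and a decoder $\mathcal D:L(\mathbb C^m)\to L(\mathbb C^d)$ have average fidelity

$$
F_\mu(\mathcal E,\mathcal D)=\mathbb E_{\psi\sim\mu}\langle\psi|(\mathcal D\circ\mathcal E)(|\psi\rangle\langle\psi|)|\psi\rangle .
$$

We write $F^\star(\mu)$ for its maximum over all completely positive and trace preserving (CPTP) pairs.

In an $(n,k,n_B,n_E)$-QAE, the encoder appends $n_B$ clean qubits, applies a unitary and keeps $k$ qubits. The decoder appends $n_E$ clean qubits, applies a unitary and keeps $n$ qubits. We put

$$
n_B=a,\qquad n_E=n-k+b,\qquad R=2^ad/m,\qquad B=2^b,\qquad 0\le a,b\le k .
$$

This architecture realizes exactly the encoders of Kraus rank at most $R$ and the decoders of Kraus rank at most $B$. Its two unitaries act on $n+a$ and $n+b$ qubits.

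Let $F_{a,b}(\mu)$ be its best fidelity, and abbreviate $F_a:=F_{a,k}$. Taking $b=k$ is as good as allowing every CPTP decoder (Lemma A.1).

**Prior architectures.** The conventional QAE has $a=b=0$. Cha et al. [2026] prove that $F_{k,k}=F^\star$, and that $F_{k-1}<F^\star$ for their source $\mu_{1,\varepsilon}$ when $\varepsilon$ is small. This source consists of the states $\sqrt{1-\varepsilon}|0\rangle+\sqrt\varepsilon|\tau\rangle$ with $\tau$ Haar-random in $|0\rangle^\perp$.

Their Appendix H also shows that $F^\star\le s_m$, where $s_m$ is the sum of the $m$ largest eigenvalues of the average source state (see also [Barnum et al., 1996]). From this they derive a source-dependent guarantee for $(a,b)=(k,0)$.

For entanglement fidelity, Farber and Gour [2026] show that the optimum is exactly $s_m^2$ and is attained by spectral truncation. The effects studied here concern the amount by which ensemble fidelity can exceed that value.

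**Prior techniques.** Lancien and Winter [2017] approximate arbitrary channels with on the order of $d\log d$ Kraus operators. Our question concerns Kraus ranks below $d$.

We use the noncommutative little Grothendieck inequality [Pisier, 1978; Haagerup, 1985]. Inequalities of this kind are an established way to round to unitaries and isometries [Naor et al., 2014; Bandeira et al., 2016]. Slicing a spectrum into bands and pinching is also standard [Hayashi, 2002]. Our hard sources use Trevisan's extractor, which De et al. [2012] proved secure against quantum side information.

## 3 Main results

**Overview.** We first give a guarantee for $a$ encoder ancillas and then sources that match it. Together they yield the staircase law. Finally, we restrict the decoder as well and determine the guarantee of every architecture up to constants.

**Definition 3.1 (Worst-case performance).** For given $n$ and $k$, let

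$$
\Gamma_{a,b}:=\inf_\mu\frac{F_{a,b}(\mu)}{F^\star(\mu)},\qquad
\Delta_a:=\sup_\mu\bigl(F^\star(\mu)-F_a(\mu)\bigr),\qquad
\varphi_a(f):=\inf_{\mu:\,F^\star(\mu)\ge f}F_a(\mu).
$$

**Theorem 3.2 (Guarantee for $a$ encoder ancillas).** *Let $n\ge4k$, and let $T\ge2$ be an integer with $Ta\ge k$. Put $\eta=2^{-\lfloor (Ta-k)/(2T-1)\rfloor}$ and $v(f)=\max_{f\le p\le1}p(1-p)$. Then every source satisfies*

$$
(1+\eta)^4F_a\ \ge\ F^\star-\Bigl(1-\frac1T\Bigr)\min\{F^\star,\,v(F^\star)\}.
$$

*Proof sketch.* Take an optimal pair and set aside a few of the encoder's Kraus operators. The remaining operators $K_i$ contribute at most $v(F^\star)$ to the fidelity.

Cut the latent space into $T$ spectral bands of $\sum_iK_iK_i^\dagger$. A band with large eigenvalues needs a large environment, but it has small dimension. Part of its environment can therefore travel through the bottleneck and be discarded by the decoder. The little Grothendieck inequality makes this count precise. Dephasing between the bands reduces the contribution of the $K_i$ by a factor of at most $T$. The full proof is in Appendix B.

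**Theorem 3.3 (Matching sources).** *Fix an integer $T\ge2$ and $f\in(0,1]$. Let $k\to\infty$ with $n\ge4k$, and suppose that*

$$
k-(T-1)a\ge(\log k)^4,\qquad\text{or}\qquad T=2\ \text{ and }\ k-a\to\infty. \tag{1}
$$

*Then there are sources with $F^\star\ge f$ and*

$$
F_a\le f^2+\frac{f(1-f)}T+o(1).
$$

*Proof sketch.* Each source state has a head of weight $f$, which fits in the bottleneck, and a high-dimensional tail. The tail is a superposition of $T$ branches that all contain the same long string $x$. The head is the corresponding superposition of $T$ hash values of $x$, whose lengths differ by more than $a$ bits.

An unrestricted encoder converts the tail into the head by hashing $x$ and discarding it. A narrow encoder must leave part of the discarding to the decoder. Two branches interfere only if they leave the decoder's environment in nearly the same state. The shorter hash forces this state to be spread over many dimensions, and the extractor property makes the longer hash independent of it. The two do not fit through the bottleneck together, so the interference is lost. The full proof is in Appendix C.

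**Theorem 3.4 (Staircase law).** *Fix an integer $T\ge2$. Let $k\to\infty$ with $n\ge4k$. Suppose that $Ta-k\to\infty$ and that (1) holds. Then*

$$
\Gamma_{a,k}\to\frac1T,\qquad
\Delta_a\to\frac14\Bigl(1-\frac1T\Bigr),\qquad
\varphi_a(f)\to f^2+\frac{f(1-f)}T\quad\text{for }\tfrac12\le f\le1 .
$$

*In particular, these limits hold whenever $a/k\to\alpha$ with $1/T<\alpha<1/(T-1)$.*

*Proof.* In Theorem 3.2 we have $\eta\to0$. The minimum there is at most $F^\star$ and at most $1/4$. It is also at most $f(1-f)$ when $F^\star\ge f\ge1/2$. This gives one inequality for each limit. Theorem 3.3 gives the other, with $f$ arbitrarily small, with $f=1/2$, and with the given $f$, respectively. ∎

The next corollary describes the two ends of the staircase. Its proof is in Appendix C.5.

**Corollary 3.5 (The last and the first ancillas).** *Let $n\ge4k$.*

1. *For all $a$, we have $\Delta_a\ge\frac18-O(2^{-(k-a)/8})$, with an absolute implied constant. Hence $k-O(1)$ encoder ancillas are necessary for any fixed additive tolerance below $1/8$.*
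2. *If $k\to\infty$ and $a=o(k)$, then $\Delta_a\to1/4$ and $\varphi_a(f)\to f^2$ for every $f\in(0,1]$. The conventional QAE already meets both guarantees.*

**Table 1.** Worst-case performance with an unrestricted decoder, for $k\to\infty$ and $n\ge4k$. The first row is due to Cha et al. [2026].

| Encoder ancillas $a$ | Guaranteed fraction $\Gamma_{a,k}$ | Worst loss $\Delta_a$ | Guarantee when $F^\star\ge0.9$ |
|---|---|---|---|
| $k$ | $1$ | $0$ | $0.9$ |
| $\alpha k$, $\ 1/2<\alpha<1$ | $1/2$ | $1/8$ | $0.855$ |
| $\alpha k$, $\ 1/3<\alpha<1/2$ | $1/3$ | $1/6$ | $0.84$ |
| $\alpha k$, $\ 1/4<\alpha<1/3$ | $1/4$ | $3/16$ | $0.8325$ |
| $o(k)$ | $0$ | $1/4$ | $0.81$ |

**Remark 3.6.** The source $\mu_{1,\varepsilon}$ cannot exhibit these additive losses. Its optimum is at most $s_m\le1-\varepsilon+m/(d-1)$. A decoder that always outputs $|0\rangle$ attains $1-\varepsilon$ with any encoder.

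When the decoder is also narrow, the two environments together may be too small. Up to constants, this is the only further obstruction.

**Theorem 3.7 (All architectures).** *There are universal constants $\kappa_1,\kappa_2>0$ such that, for all $k\ge1$, $n\ge4k$ and $0\le a,b\le k$,*

$$
\kappa_1\min\Bigl\{\frac{a+1}{k+1},\,2^{a+b-k}\Bigr\}\ \le\ \Gamma_{a,b}\ \le\ \kappa_2\min\Bigl\{\frac{a+1}{k+1},\,2^{a+b-k}\Bigr\}.
$$

*The lower bound holds for every $n>k$.*

*Proof.* See Appendix D. ∎

**Corollary 3.8 (Width for a constant fraction of the optimum).** *Unitaries on $n+\lceil k/2\rceil$ qubits attain a universal constant fraction of $F^\star$ on every source. For $n\ge4k$, if both unitaries act on at most $n+k/2-j$ qubits, then the guaranteed fraction is at most $\kappa_24^{-j}$.*

## 4 Discussion

**Allocating ancillas.** Theorem 3.7 separates two resources. The total capacity to discard information depends only on $a+b$, and a shortage is penalized exponentially. Coherence between bands depends on $a$ alone, and no number of decoder ancillas restores it. A constant fraction of the optimum is guaranteed precisely when $a=\Omega(k)$ and $a+b\ge k-O(1)$.

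**Limitations.** Our results are worst-case statements about width. They do not address gate counts or training, and the hard sources are designed for large $k$. We have not optimized the condition $n\ge4k$.

Theorem 3.4 leaves a transition window around each jump. Its width is bounded at $a=k$ and polylogarithmic in $k$ at the other jumps. For $f<1/2$ and finite $T$, our upper and lower bounds on $\varphi_a(f)$ do not coincide.

## 5 Conclusion

The threshold of $k$ encoder ancillas survives a constant error tolerance, up to $O(1)$ qubits. Below it, the worst-case fidelity is governed by the integer $\lceil k/a\rceil$, so a small change in the ancilla count usually has no asymptotic effect and occasionally has a large one. It remains to find the shape of the transitions and the exact constants when both sides are restricted.

## A Basic concepts

### A.1 Subnormalized schemes

Fix a source $\mu$. For an operator $X$ on $\mathbb C^d$, define the Hilbertian seminorm

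$$
\|X\|_\mu^2:=\mathbb E_{\psi\sim\mu}|\langle\psi|X|\psi\rangle|^2 .
$$

A *scheme of size $(\ell,r,s)$* consists of operators $K_1,\dots,K_r:\mathbb C^d\to\mathbb C^\ell$ and $D_1,\dots,D_s:\mathbb C^\ell\to\mathbb C^d$ with

$$
\sum_iK_i^\dagger K_i\le I,\qquad \sum_jD_j^\dagger D_j\le I .
$$

Its *value* is $\sum_{i,j}\|D_jK_i\|_\mu^2$. For the Kraus operators of a CPTP pair, the value is the average fidelity. Let $G(\ell,r,s)$ be the largest value of a scheme of this size. It is nondecreasing in each argument.

**Lemma A.1.**

1. $G(m,R,B)=F_{a,b}$.
2. *$G(m,r,s)\le G(m,\min\{r,d\},\min\{s,m\})$. In particular, $G(m,r,s)\le F^\star$ and $G(m,R,s)\le F_a$ for all $r,s$.*
3. *$G(\ell,r,s)\le(\ell/m)^2G(m,r,s)$ for $\ell\ge m$.*
4. *$G(\ell,r,ts)\le t\,G(\ell,r,s)$ for every positive integer $t$.*

*Proof.* (1) The stacked operator $X=\sum_iK_i\otimes|i\rangle$ is a contraction into a space of dimension $mR\ge d$. Hence $X=V|X|$ for an isometry $V$, and $X$ is the average of the two isometries $V(|X|\pm i\sqrt{I-|X|^2})$. The value is convex in $X$, so one of them does at least as well. Apply the same argument to the decoder. Both isometries extend to unitaries of the required sizes.

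(2) This is the extreme-point argument of Cha et al. [2026]. Fix one list and complete the other to a channel, which cannot lower the value. The value is linear in this channel, so it is maximized at an extreme channel. The Kraus rank of an extreme channel is at most its input dimension [Choi, 1975].

(3) Let $J:\mathbb C^m\to\mathbb C^\ell$ be a Haar-random isometry, and use the lists $(J^\dagger K_i)$ and $(D_jJ)$. Since $\mathbb EJJ^\dagger=(m/\ell)I$, convexity gives

$$
\mathbb E\|D_jJJ^\dagger K_i\|_\mu^2\ge(m/\ell)^2\|D_jK_i\|_\mu^2 .
$$

(4) Split the decoder list into $t$ groups and keep the best one. ∎

### A.2 The little Grothendieck inequality

**Theorem A.2 ([Pisier, 1978; Haagerup, 1985]).** *Let $u$ be a linear map from a space of rectangular complex matrices, with the operator norm, into a Hilbert space. For every finite family $(X_z)$,*

$$
\sum_z\|u(X_z)\|^2\le\|u\|^2\Bigl(\Bigl\|\sum_zX_z^\dagger X_z\Bigr\|+\Bigl\|\sum_zX_zX_z^\dagger\Bigr\|\Bigr).
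$$

The constant matters for us, so we include the standard proof.

*Proof.* By composing $u$ with compression to a corner, we may assume that the matrices are square. Normalize $\|u\|=1$. The norm is attained at a unitary $U$. Replacing $u$ by $u(U\,\cdot)$ and $X_z$ by $U^\dagger X_z$, we may assume $U=I$.

The functional $\vartheta(X)=\langle u(I),u(X)\rangle$ satisfies $\vartheta(I)=\|\vartheta\|=1$, so it is a state. For Hermitian $H$, the second-order term of $\|u(e^{itH})\|^2\le1$ gives $\|u(H)\|^2\le\vartheta(H^2)$. For $X=H_1+iH_2$ with $H_1,H_2$ Hermitian, it follows that

$$
\|u(X)\|^2\le2\vartheta(H_1^2+H_2^2)=\vartheta(X^\dagger X+XX^\dagger).
$$

Summing over the family proves the claim. ∎

## B Spectral bands and the proof of Theorem 3.2

### B.1 The banding lemma

**Lemma B.1.** *Let $(K_i)_{i\in I_0\sqcup I_1}$ and $(D_j)_{j\le s}$ form a scheme with latent dimension $m$. Let $S_0$ and $S_1$ be the contributions of $I_0$ and $I_1$ to its value, and put $\Sigma=\sum_{i\in I_1}K_iK_i^\dagger$.*

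*Let $\eta>0$ and $q\ge1$. Let $1=g_1\le\dots\le g_T$ be integers with $g_t\le qg_{t-1}$ and $\Sigma\le\eta Rg_TI$. Then*

$$
S_0+\frac{S_1}T\ \le\ \Bigl(1+\eta+\frac{|I_0|}R\Bigr)\Bigl(1+\frac q{\eta2^a}\Bigr)^2\,G\Bigl(m,R,s\sum_tg_t\Bigr).
$$

*Proof.* **Step 1: an enlarged latent space.** Let $P_1$ be the spectral projector of $\Sigma$ for $[0,\eta R]$. For $t\ge2$, let $P_t$ be its spectral projector for $(\eta Rg_{t-1},\eta Rg_t]$. Then $\sum_tP_t=I$. Define

$$
\mathcal L=\mathbb C^m\oplus\bigoplus_{t\ge2}\bigl(\operatorname{im}P_t\otimes\mathbb C^{g_t}\bigr).
$$

Since $\operatorname{Tr}\Sigma\le d$,

$$
\dim\mathcal L\le m+\sum_{t\ge2}g_t\frac{\operatorname{Tr}(P_t\Sigma)}{\eta Rg_{t-1}}\le m+\frac{qd}{\eta R}=m\Bigl(1+\frac q{\eta2^a}\Bigr). \tag{2}
$$

Let $J_{1,1}:\mathbb C^m\to\mathcal L$ be the inclusion of the first summand. For $t\ge2$ and $1\le l\le g_t$, let $J_{t,l}\xi=P_t\xi\otimes|l\rangle$. These maps have orthogonal ranges, and $\sum_{t,l}J_{t,l}J_{t,l}^\dagger=I_{\mathcal L}$. Hence the $s\sum_tg_t$ operators $D_jJ_{t,l}^\dagger$ form an admissible decoder list.

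**Step 2: a quadratic form for the encoder.** For $X=\sum_{e=1}^RX_e\otimes|e\rangle:\mathbb C^d\to\mathcal L\otimes\mathbb C^R$, put

$$
Q(X)=\sum_{j,t,l,e}\|D_jJ_{t,l}^\dagger X_e\|_\mu^2 .
$$

This equals $\|u(X)\|^2$ for a linear map $u$ into a direct sum of copies of $L^2(\mu)$. When $X$ is a contraction, $Q(X)$ is the value of a scheme. Therefore

$$
\|u\|^2\le G\Bigl(\dim\mathcal L,R,s\sum_tg_t\Bigr).
$$

**Step 3: a test family.** Consider all the operators

$$
R^{-1/2}J_{1,1}K_i\otimes|e\rangle\quad(i\in I_0),\qquad
(Rg_t)^{-1/2}J_{t,l}P_tK_i\otimes|e\rangle\quad(i\in I_1),
$$

where $e\le R$, $t\le T$ and $l\le g_t$. Summing over this family gives $\sum X^\dagger X=\sum_iK_i^\dagger K_i\le I$, and

$$
\sum XX^\dagger=\Bigl(\frac1R\sum_{i\in I_0}J_{1,1}K_iK_i^\dagger J_{1,1}^\dagger+\sum_{t,l}\frac{J_{t,l}P_t\Sigma P_tJ_{t,l}^\dagger}{Rg_t}\Bigr)\otimes I\le\Bigl(\frac{|I_0|}R+\eta\Bigr)I .
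$$

Moreover,

$$
\sum Q(X)=S_0+\sum_{i\in I_1}\sum_{j,t}\|D_jP_tK_i\|_\mu^2\ge S_0+\frac{S_1}T,
$$

by the Cauchy–Schwarz inequality applied to $D_jK_i=\sum_tD_jP_tK_i$. Now apply Theorem A.2, and then reduce the latent dimension using (2) and Lemma A.1(3). ∎

### B.2 Proof of Theorem 3.2

Choose an optimal CPTP pair whose decoder has at most $m$ Kraus operators $D_j$. Let $P$ project onto the span of their ranges, so that $\operatorname{rank}P\le m^2$.

For the encoder's Kraus operators $K_i$, the operators $K_iP$ lie in a space of dimension at most $m^3$. After a unitary change of Kraus basis, we may therefore assume that $K_iP=0$ outside a set $I_0$ of at most $m^3$ indices. Let $I_1$ contain the remaining indices, so that $F^\star=S_0+S_1$.

Put $p_\psi=\|P\psi\|^2$ and $\bar p=\mathbb Ep_\psi$. Every output is supported on $\operatorname{im}P$, so $F^\star\le\bar p$. Consequently,

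$$
S_1=\mathbb E\sum_{i\in I_1}\sum_j|\langle\psi|PD_jK_i(I-P)|\psi\rangle|^2\le\mathbb E\,p_\psi(1-p_\psi)\le\bar p(1-\bar p)\le v(F^\star).
$$

Also $S_1\le F^\star$.

Write $\eta=2^{-\lambda}$, and take $q=2^a\eta^2$ and $g_t=q^{t-1}$. Since $a\le k$, we have $2\lambda\le a$, so $q$ is a positive integer. The definition of $\lambda$ gives

$$
\eta Rg_T=d\,2^{Ta-k}\eta^{2T-1}\ge d\ge\|\Sigma\| .
$$

Since $n\ge4k$, we also have $|I_0|/R\le2^{-a}\le\eta$. Lemma B.1 and Lemma A.1(2) now yield

$$
F^\star-\Bigl(1-\frac1T\Bigr)S_1=S_0+\frac{S_1}T\le(1+2\eta)(1+\eta)^2F_a\le(1+\eta)^4F_a .\qquad∎
$$

## C The hashing source and the proof of Theorem 3.3

Throughout this appendix, $n\ge4k$ and $\nu:=4m/d$. Thus $\sqrt\nu\le2/m$.

### C.1 Sources with a head and a tail

**Lemma C.1.** *Let $(\chi,\tau)$ be a random orthonormal pair with $\mathbb E|\tau\rangle\langle\tau|\le(4/d)I$. Let $\zeta$ be an independent uniform phase, and let $\mu$ be the distribution of*

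$$
\psi=\sqrt f\,\chi+\zeta\sqrt{1-f}\,\tau . \tag{3}
$$

*For a CPTP pair, put $\Phi=\mathcal D\circ\mathcal E$ and $\gamma=\mathbb E\langle\chi|\Phi(|\tau\rangle\langle\tau|)|\chi\rangle$. Then*

$$
F_\mu(\mathcal E,\mathcal D)\le(f+\sqrt\nu)^2+f(1-f)(\gamma+\nu).
$$

*For $f=\sqrt\nu$, this is at most $f(\gamma+10/m)$.*

*Proof.* Let $X$ range over the Kraus operators of $\Phi$. Averaging over $\zeta$ gives

$$
F_\mu=\mathbb E\sum_X\bigl|f\langle\chi|X|\chi\rangle+(1-f)\langle\tau|X|\tau\rangle\bigr|^2+f(1-f)\,\mathbb E\sum_X\bigl(|\langle\chi|X|\tau\rangle|^2+|\langle\tau|X|\chi\rangle|^2\bigr).
$$

Every state $\rho$ satisfies $\Phi(\rho)\le\mathcal D(I_m)$, and $\mathcal D(I_m)$ has trace $m$. Hence both $\mathbb E\sum_X|\langle\tau|X|\tau\rangle|^2$ and $\mathbb E\sum_X|\langle\tau|X|\chi\rangle|^2$ are at most $\nu$. The triangle inequality bounds the first sum by $(f+\sqrt\nu)^2$.

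For $f=\sqrt\nu$, the total is at most $f(\gamma+5\sqrt\nu)$. ∎

### C.2 Hash values hidden from a small memory

Let $x\in\{0,1\}^{n'}$ with $n'\ge3k$, $\beta\in\{0,1\}^c$ and $y\in\{0,1\}^\ell$ be uniform and independent.

**Definition C.2.** A function $h(x,\beta)\in\{0,1\}^\ell$ is *$\delta$-hiding* if

$$
\mathbb E_{x,\beta}\operatorname{Tr}\bigl[\Pi_{\beta,h(x,\beta)}\,\omega_x\bigr]\le\operatorname{Tr}\bigl[(\mathbb E_{\beta,y}\Pi_{\beta,y})(\mathbb E_x\omega_x)\bigr]+\delta
$$

for all operators on a finite-dimensional space that satisfy the following conditions:

- $0\le\Pi_{\beta,y}\le I$ and $\sum_{\beta,y}\operatorname{Tr}\Pi_{\beta,y}\le m$.
- $\operatorname{Tr}\omega_x\le1$ and $0\le\omega_x\le\Lambda$, for a single operator $\Lambda$ with $\operatorname{Tr}\Lambda\le m$.

We use the following special case of a known result.

**Theorem C.3 ([De et al., 2012], Corollary 5.4).** *For all large $k$, there is a function $\mathrm{Ext}:\{0,1\}^{3k}\times\{0,1\}^c\to\{0,1\}^k$ with $c=O(\log^3k)$ and the following property. If $X$ is classical with $H_{\min}(X|E)\ge2k-1$, and $\beta$ is uniform and independent of $XE$, then*

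$$
\tfrac12\bigl\|\rho_{\mathrm{Ext}(X,\beta)\,\beta E}-2^{-k}I\otimes\rho_\beta\otimes\rho_E\bigr\|_1\le k^{-2}.
$$

Here $H_{\min}(X|E)\ge\lambda$ means that $\rho_{XE}\le2^{-\lambda}I\otimes\sigma_E$ for some state $\sigma_E$.

**Lemma C.4.**

1. *For all large $k$, there is $c=O(\log^3k)$ such that $k^{-2}$-hiding functions exist for every $\ell\le k$.*
2. *If $1\le c\le\ell$ and $c+\ell=k-1$, then a $2^{(1-c)/2}$-hiding function exists.*

*Proof.* (1) Let $X$ be the first $3k$ bits of $x$, and let $h$ be the first $\ell$ bits of $\mathrm{Ext}(X,\beta)$. Give a register $E$ the normalized state $\omega_x\oplus(1-\operatorname{Tr}\omega_x)$. Then $\rho_{XE}\le2^{-3k}I\otimes(\Lambda\oplus1)$, so

$$
H_{\min}(X|E)\ge3k-\log(m+1)\ge2k-1 .
$$

Apply Theorem C.3, discard the unused output bits, and evaluate the effect $\sum_{\beta,y}|y,\beta\rangle\langle y,\beta|\otimes(\Pi_{\beta,y}\oplus0)$.

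(2) We use a second-moment argument, as in privacy amplification [Renner and König, 2005]. Read the first $2\ell$ bits of $x$ as $x_1,x_2\in\mathbb F_{2^\ell}$. Identify the seeds with distinct field elements, and set $h(x,\beta)=x_1+\beta x_2$. The values for different seeds are uniform and pairwise independent.

The Hermitian matrices $Z_\beta(x)=\Pi_{\beta,h(x,\beta)}-\mathbb E_y\Pi_{\beta,y}$ are therefore centered and pairwise independent. Hence

$$
\mathbb E_x\operatorname{Tr}\bigl[(\mathbb E_\beta Z_\beta(x))^2\bigr]=2^{-2c}\sum_\beta\mathbb E_x\operatorname{Tr}Z_\beta(x)^2\le2^{-2c-\ell}\sum_{\beta,y}\operatorname{Tr}\Pi_{\beta,y}^2\le2^{1-c}.
$$

Since $\operatorname{Tr}\omega_x^2\le1$, the Cauchy–Schwarz inequality gives $\mathbb E_{x,\beta}\operatorname{Tr}[Z_\beta(x)\omega_x]\le2^{(1-c)/2}$. ∎

### C.3 The source

Let $T\ge2$, $w\ge1$ and $c\ge0$ be integers with

$$
c+(T-1)w+1\le k. \tag{4}
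$$

Put $n'=n-1-c-\lceil\log T\rceil$, $N=2^{n'}$ and $C=2^c$. Then $n'\ge3k$ and $d/4<TCN\le d/2$.

For $1\le t<T$, let $h_t:\{0,1\}^{n'}\times\{0,1\}^c\to\{0,1\}^{tw}$ be $\delta$-hiding. Let $h_0$ return the empty string.

Choose an orthonormal family in $\mathbb C^d$ consisting of *head vectors* $|t,\beta,y\rangle_{\mathrm H}$ and *tail vectors* $|t,\beta,x\rangle_\perp$. Here $0\le t<T$, $\beta\in\{0,1\}^c$, $y\in\{0,1\}^{tw}$ and $x\in\{0,1\}^{n'}$. By (4) there are at most $m\le d/2$ head vectors, so such a family exists.

Draw $x$, seeds $\beta_0,\dots,\beta_{T-1}$ and phases $\theta_0,\dots,\theta_{T-1}$ independently and uniformly. Set

$$
\chi_t=|t,\beta_t,h_t(x,\beta_t)\rangle_{\mathrm H},\qquad\tau_t=|t,\beta_t,x\rangle_\perp,
$$

$$
\chi=\frac1{\sqrt T}\sum_t\theta_t\chi_t,\qquad\tau=\frac1{\sqrt T}\sum_t\theta_t\tau_t .
$$

The average of $|\tau\rangle\langle\tau|$ is maximally mixed on $TCN>d/4$ dimensions, so Lemma C.1 applies. Let $\mu_f$ be the source (3).

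**Lemma C.5.** $F^\star(\mu_f)\ge f$.

*Proof.* Use the span of the head vectors as latent space, and its inclusion as decoder. For the encoder, take the head projector $P_{\mathrm H}$ together with the operators

$$
K_{x'}=\sum_{t,\beta}|t,\beta,h_t(x',\beta)\rangle_{\mathrm H}\,\langle t,\beta,x'|_\perp,\qquad x'\in\{0,1\}^{n'} .
$$

These are partial isometries with orthogonal initial spaces, so they form an admissible list. We have $\langle\psi|P_{\mathrm H}|\psi\rangle=f$ and $K_x\tau=\chi$. The value is therefore $f^2+f(1-f)=f$, and Lemma A.1(2) completes the proof. ∎

### C.4 Loss of coherence under a narrow encoder

**Proposition C.6.** *For this source, every encoder of Kraus rank at most $R$ and every CPTP decoder satisfy*

$$
\gamma\le\frac{1+14\cdot2^{(a-w)/2}}T+\sqrt\delta .
$$

*Proof.* Take Stinespring isometries

$$
V:\mathbb C^d\to\mathbb C^m\otimes E_{\rm enc},\qquad W:\mathbb C^m\to\mathbb C^d\otimes E_{\rm dec},\qquad\dim E_{\rm enc}=R .
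$$

Put $U=(W\otimes I)V$ and $v_{st}=(\langle\chi_s|\otimes I)U\tau_t\in E_{\rm dec}\otimes E_{\rm enc}$.

**Step 1: reduction to pairs of branches.** We have $\gamma=T^{-2}\,\mathbb E\|\sum_{s,t}\bar\theta_s\theta_tv_{st}\|^2$. The functions $\bar\theta_s\theta_t$ with $s\ne t$ are orthonormal and have mean zero. Also, $\sum_s\|v_{st}\|^2\le1$ for each $t$. Therefore

$$
\gamma=\frac1{T^2}\,\mathbb E\Bigl[\sum_{s,t}\|v_{st}\|^2+\sum_{s\ne t}\langle v_{ss},v_{tt}\rangle\Bigr]\le\frac1T+\frac2{T^2}\sum_{s<t}\bigl|\mathbb E\langle v_{ss},v_{tt}\rangle\bigr|. \tag{5}
$$

Fix $s<t$ and condition on $\beta_s$. Then $u_x:=v_{ss}$ depends only on $x$. Let $\omega_x=\operatorname{Tr}_{E_{\rm enc}}|u_x\rangle\langle u_x|$, which has trace at most one.

**Step 2: the shorter hash spreads out the decoder's environment.** Fix a value $y\in\{0,1\}^{sw}$. The vectors $u_x$ with $h_s(x,\beta_s)=y$ are the images of orthonormal vectors under the single contraction $(\langle s,\beta_s,y|_{\mathrm H}\otimes I)U$. Their outer products thus sum to at most $I$. Summing over $y$ and tracing out $E_{\rm enc}$ gives

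$$
\mathbb E_x\omega_x\le\frac{2^{sw}R}N\,I . \tag{6}
$$

**Step 3: the bottleneck bounds that environment.** Let $\Pi=WW^\dagger$, a projector of rank $m$. Define operators on $E_{\rm dec}$ by

$$
\Pi^{(t)}_{\beta,y}=(\langle t,\beta,y|_{\mathrm H}\otimes I)\,\Pi\,(|t,\beta,y\rangle_{\mathrm H}\otimes I),\qquad\Lambda=\operatorname{Tr}_{\mathbb C^d}\Pi .
$$

Then $0\le\Pi^{(t)}_{\beta,y}\le I$ and $\operatorname{Tr}\Lambda=m$. The numbers $m_t=\sum_{\beta,y}\operatorname{Tr}\Pi^{(t)}_{\beta,y}$ satisfy $\sum_tm_t\le m$.

Every latent state $\rho$ satisfies $W\rho W^\dagger\le\Pi$. Hence

$$
\omega_x\le\Pi^{(s)}_{\beta_s,h_s(x,\beta_s)}\le\Lambda .
$$

The families $(\Pi^{(t)}_{\beta,y})$ and $(\omega_x)$ thus meet the conditions of Definition C.2.

**Step 4: the longer hash does not fit as well.** The range of $U$ lies in that of $\Pi\otimes I$, so

$$
|\langle u_x,v_{tt}\rangle|^2=|\langle\chi_t\otimes u_x,\,U\tau_t\rangle|^2\le\|(\Pi\otimes I)(\chi_t\otimes u_x)\|^2=\operatorname{Tr}\bigl[\Pi^{(t)}_{\beta_t,h_t(x,\beta_t)}\,\omega_x\bigr].
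$$

Average over $x$ and $\beta_t$, and use the hiding property of $h_t$ together with (6):

$$
\mathbb E|\langle u_x,v_{tt}\rangle|^2\le\frac{m_t}{C2^{tw}}\cdot\frac{2^{sw}R}N+\delta\le4\cdot2^{a-(t-s)w}\,\frac{Tm_t}m+\delta .
$$

The last inequality uses $R=2^ad/m$ and $d<4TCN$. This bound does not depend on $\beta_s$, so

$$
\bigl|\mathbb E\langle v_{ss},v_{tt}\rangle\bigr|\le2\cdot2^{(a-(t-s)w)/2}\sqrt{Tm_t/m}+\sqrt\delta .
$$

**Step 5: summation.** Since $w\ge1$, we have $\sum_{j\ge1}2^{-jw/2}\le3.5\cdot2^{-w/2}$. The Cauchy–Schwarz inequality gives $\sum_t\sqrt{Tm_t/m}\le T$. The last sum in (5) is therefore at most $7T\,2^{(a-w)/2}+\binom T2\sqrt\delta$, which proves the proposition. ∎

### C.5 Proofs of Theorem 3.3 and Corollary 3.5

*Proof of Theorem 3.3.* Suppose first that $k-(T-1)a\ge(\log k)^4$. Take $c$ and the functions $h_t$ from Lemma C.4(1), with $w=\lfloor(k-c-1)/(T-1)\rfloor$. Then (4) holds, $w-a\to\infty$ and $\delta\to0$. Proposition C.6 gives $\gamma\le1/T+o(1)$, uniformly over the admissible pairs.

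Suppose instead that $T=2$ and $k-a\ge3$. Take $c=\lfloor(k-a-1)/2\rfloor$ and $w=k-1-c$. Then (4) holds and $w-a\ge c\ge1$. Lemma C.4(2) and Proposition C.6 give

$$
\gamma\le\frac12+7\cdot2^{-c/2}+2^{(1-c)/4}=\frac12+O\bigl(2^{-(k-a)/8}\bigr). \tag{7}
$$

In both cases $\nu\to0$, so Lemmas C.1 and C.5 finish the proof. ∎

*Proof of Corollary 3.5.* (1) Take $f=1/2$. By (7) and Lemmas C.1 and C.5, $F^\star\ge1/2$ and $F_a\le3/8+O(2^{-(k-a)/8})$. The cases $k-a\le2$ are absorbed into the constant.

(2) Let $P$ project onto $m$ leading eigenvectors of the average source state. Projecting onto its range and including that range back is a scheme of size $(m,1,1)$. Hence

$$
F_a\ge F_{0,0}\ge\|P\|_\mu^2\ge s_m^2\ge(F^\star)^2 ,
$$

where the last step is the bound $F^\star\le s_m$ quoted in Section 2. This gives $\varphi_a(f)\ge f^2$ and $\Delta_a\le1/4$. When $a=o(k)$, Theorem 3.3 applies for every fixed $T$. Letting $T$ grow gives the matching bounds. ∎

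## D Restricted decoders and the proof of Theorem 3.7

### D.1 The lower bound

Fix a source, and put $G_1=G(m,d,1)$.

**Step 1: $F^\star\le6G_1$.** Take an optimal CPTP pair with Kraus operators $(K_i)_{i\le d}$ and $(D_j)$. Let $P$ be the spectral projector of $\sum_jD_jD_j^\dagger$ for $(1,\infty)$. This sum has trace $m$, so $\operatorname{rank}P\le m$. We have

$$
F^\star\le2\sum_{i,j}\|PD_jK_i\|_\mu^2+2\sum_{i,j}\|(I-P)D_jK_i\|_\mu^2 .
$$

Choose an isometry $W:\mathbb C^m\to\mathbb C^d$ whose range contains $\operatorname{im}P$. The first sum is the value of the scheme with encoder list $(W^\dagger PD_jK_i)_{i,j}$ and decoder $W$. By Lemma A.1(2), it is at most $G_1$.

For the second sum, consider the quadratic form $X\mapsto\sum_i\|XK_i\|_\mu^2$, which is at most $G_1$ on contractions. The operators $X_j=(I-P)D_j$ satisfy $\sum_jX_j^\dagger X_j\le I$ and $\sum_jX_jX_j^\dagger\le I$. By Theorem A.2, the second sum is at most $2G_1$.

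**Step 2: splitting the encoder.** Now let $(K_i)_{i\le d}$ and a single operator $D$ attain $G_1$. Let $P'$ be the spectral projector of $\sum_iK_iK_i^\dagger$ for $(RB,\infty)$. Then $G_1\le2S_{\rm hi}+2S_{\rm lo}$, where

$$
S_{\rm hi}=\sum_i\|DP'K_i\|_\mu^2,\qquad S_{\rm lo}=\sum_i\|D(I-P')K_i\|_\mu^2 .
$$

**Step 3: $S_{\rm hi}\le2^{k-a-b}F_{a,b}$.** If $a+b\ge k$, then $RB\ge d$ and $P'=0$.

Otherwise, split the $d$ indices into $2^{k-a-b}$ groups of size $RB$. Keep the group with the largest contribution, and relabel it as $(K_{el})_{e\le R,\,l\le B}$. Define

$$
K'_e=\sum_lP'K_{el}\otimes|l\rangle,\qquad D'_l=D\otimes\langle l| .
$$

These operators form a scheme with latent space $\operatorname{im}P'\otimes\mathbb C^B$, whose dimension is at most $\frac d{RB}\cdot B\le m$. Its value is the contribution of the chosen group.

**Step 4: bounding $S_{\rm lo}$.** Apply Lemma B.1 to the lists $((I-P')K_i)$ and $(D)$, with

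$$
I_0=\varnothing,\qquad\eta=1,\qquad q=2^{a+1},\qquad g_t=\min\{q^{t-1},B\},\qquad T=1+\Bigl\lceil\frac b{a+1}\Bigr\rceil .
$$

Here $g_T=B$, $\sum_tg_t\le3B$ and $T\le3(k+1)/(a+1)$. With Lemma A.1(4), we obtain

$$
S_{\rm lo}\le18T\,G(m,R,3B)\le162\,\frac{k+1}{a+1}\,F_{a,b}.
$$

The four steps give

$$
F^\star\le12\Bigl(2^{k-a-b}+162\,\frac{k+1}{a+1}\Bigr)F_{a,b},
$$

which is the lower bound of Theorem 3.7.

### D.2 The upper bound

**The term $2^{a+b-k}$.** In Lemma C.1, take $\chi=|0\rangle$, take $\tau$ Haar-random in $|0\rangle^\perp$, and set $f=\sqrt\nu$. This is the source $\mu_{1,1-f}$ of Cha et al. [2026]. The constant output $|0\rangle$ shows that $F^\star\ge f$.

A channel $\Phi$ realized by the architecture has at most $RB$ Kraus operators $X$, each a contraction. Hence

$$
\gamma\le\frac1{d-1}\sum_X\|X^\dagger|0\rangle\|^2\le\frac{RB}{d-1}\le2\cdot2^{a+b-k}.
$$

Lemma C.1 gives $\Gamma_{a,b}\le2\cdot2^{a+b-k}+10/m\le12\cdot2^{a+b-k}$.

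**The term $(a+1)/(k+1)$.** Since $\Gamma_{a,b}\le1$, bounded values of $k$ can be absorbed into $\kappa_2$. So let $k$ be large, and take $c$ from Lemma C.4(1). Put

$$
w=a+1,\qquad T=1+\Bigl\lfloor\frac{k-c-1}{a+1}\Bigr\rfloor .
$$

Then (4) holds, and

$$
\frac{k+1}{2(a+1)}\le\frac{k-c}{a+1}\le T\le k .
$$

If $T\ge2$, use the source $\mu_f$ with $f=\sqrt\nu$ and $\delta=k^{-2}$. Lemma C.1, Lemma C.5 and Proposition C.6 give

$$
\Gamma_{a,b}\le\frac{1+14/\sqrt2}T+\frac1k+\frac{10}m\le\frac{13}T .
$$

The bound $\Gamma_{a,b}\le13/T$ is trivial if $T=1$. Hence $\Gamma_{a,b}\le26(a+1)/(k+1)$, which completes the proof of Theorem 3.7. ∎
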